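\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathsf{T}}

\title{A short proof of adaptivity for block thresholding\\ of covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Yuan showed that block thresholding of the sample covariance matrix
attains the minimax rate under the spectral norm over every class of bandable
covariance matrices, without knowledge of the decay rate. This paper gives a
short proof of their theorem, for the same estimator. The noise in all the blocks
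is summarized by one random variable, and the cutoff between small and large
blocks is allowed to depend on it. The result is a bound on the loss that holds
for every sample, so that no exceptional event has to be treated. The only
probabilistic input is the classical bound on the singular values of a Gaussian
matrix. The proof gives all moments of the loss and lowers the sufficient
thresholding constant from $5.44$ to any number above $2\sqrt2$. The range of
dimensions in which the theorem holds, left implicit in the original statement,
is also determined.
\end{abstract}

\noindent\emph{Key words and phrases.} Adaptive estimation, bandable covariance
matrix, block thresholding, minimax rate, spectral norm.

\section{Introduction}\label{sec:int}

A covariance matrix whose dimension exceeds the sample size can be estimated
accurately only if it has some structure. When the variables are ordered in time
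or space, a natural assumption is that covariances decay with distance. The speed
of the decay is rarely known, and a good procedure should adapt to it.

Suppose that $X^{(1)},\ldots,X^{(n)}$ is a random sample from $N(\mu,\Sigma)$ in
$\mathbb{R}^p$, where $n,p\ge2$. Write $\bar X$ for the sample mean,
\[
\bar\Sigma=\frac1{n-1}\sum_{i=1}^n(X^{(i)}-\bar X)(X^{(i)}-\bar X)^\T
\]
for the sample covariance matrix, and $\|\cdot\|$ for the spectral norm. The
bandable class $\Ccal_\alpha=\Ccal_\alpha(M_0,M)$ of \citet{bl08} consists of the
covariance matrices $\Sigma=(\sigma_{ij})$ that have all their eigenvalues in
$[M_0^{-1},M_0]$ and satisfy
\begin{equation}\label{eq:class}
\max_j\sum_{i:|i-j|\ge k}|\sigma_{ij}|\le Mk^{-\alpha}\qquad\text{for all }k\ge1.
\end{equation}
\citet{czz10} found the minimax rate over $\Ccal_\alpha$ under squared spectral
norm loss to be
\[
R=\min\Bigl\{n^{-2\alpha/(2\alpha+1)}+\frac{\log p}{n},\ \frac pn\Bigr\},
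\]
and attained it by tapering with a bandwidth that depends on $\alpha$.
\citet[Theorem~3.1]{cy12} then showed that one block thresholding estimator
attains this rate for all $\alpha>0$.

Their proof has several parts. The deviation of a block is bounded by means of a
lemma on $2\times2$ Wishart matrices and a covering theorem for the sphere. The
random threshold is controlled separately, by a theorem of \citet{ds01}. The
blocks are assembled through a norm compression inequality, after a change of
partition. Three ranges of $p$ are then considered, and the loss on an exceptional
event is estimated through its fourth moment in the Frobenius norm.

We show that the theorem of Davidson and Szarek is the only one of these tools that
is needed. Applied to the variables in $I\cup J$, it controls a block $I\times J$
and its threshold together. The largest standardized deviation over the blocks is
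a random variable $Z$ with a Gaussian tail. By letting the cutoff between small and
large blocks grow with $Z$, we obtain
\begin{equation}\label{eq:path}
\|\hat\Sigma-\Sigma\|^2\le CZ^6R\qquad\text{for every sample,}
\end{equation}
and the theorem follows by taking expectations.

The grouping of blocks by size, the bound on blocks far from the diagonal, and the
observation that large blocks are set to zero are all due to \citet{cy12}, who also
apply the Davidson--Szarek theorem to whitened submatrices $I\times I$. Reduction
to principal submatrices and to families of disjoint blocks appears in
\citet{czz10}. Bounding an error through the largest standardized noise is familiar
from the analysis of Lepski's method; see, for example, \citet{gn97}. Our
contribution is to combine these ideas with a random cutoff, which makes the rest
of the original argument unnecessary.

Bandable matrices have been studied further since 2012; \citet{crz16} give a
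survey. \citet{xb14} used coverings and norm compression to prove that banding is
rate optimal when $\alpha$ is known, and \citet{cy16} considered adaptation for
variables on a lattice. Recently \citet{hit26} attained the rate $R$ adaptively by
banding or tapering, with a bandwidth selected by pairwise comparisons, and allowed
dependent observations. Their theorem concerns different estimators, whose penalty
must exceed a constant that depends on the concentration properties of the data.
We are not aware of an earlier simplification of the proof for block thresholding.

Section~\ref{sec:meth} describes the estimator. Section~\ref{sec:adapt} states the
results and the two lemmas behind them, and Section~\ref{sec:diss} comments on
variants. All proofs are in Section~\ref{sec:proof}; the main theorem requires only
Sections~\ref{sec:pf1}--\ref{sec:pfmain}.

\section{Block thresholding}\label{sec:meth}

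We recall the estimator of \citet{cy12}. It depends on an integer $k_0\le p$ with
$k_0\asymp\log p$, say
\[
\kappa^{-1}\log p\le k_0\le\kappa\log p,
\]
and on a constant $\lambda_0$. Cai and Yuan require $\lambda_0\ge5.44$ and recommend
$\lambda_0=6$. We assume only that $\lambda_0>2\sqrt2$. Throughout, $c$ and $C$ are
positive nonrandom constants that depend only on $\alpha,M_0,M,\kappa$ and
$\lambda_0$, and may change from line to line.

\subsection{Construction of blocks}

The blocks have sizes $k\in\{k_0,2k_0,4k_0,\ldots\}$, and from now on $k$ ranges over
this set. Starting at the diagonal and moving to the right, the rows of blocks
receive alternately three and two blocks of one size, after which the size doubles.
In coordinates, the blocks of size $k$ in the upper half are
\begin{equation}\label{eq:blocks}
I\times J=\bigl((j-1)k,\ jk\bigr]\times
\bigl((j+r)k-3k_0,\ (j+r+1)k-3k_0\bigr],\qquad j=1,2,\ldots,
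\end{equation}
where $r\in\{2,3,4\}$ for odd $j$ and $r\in\{2,3\}$ for even $j$. The diagonal blocks
are those with $k=k_0$ and $r=2$. Rows $2i-1$ and $2i$ of size $k$ both end at column
$(2i+4)k-3k_0$, and row $i$ of size $2k$ begins at the next column. Hence, on
intersecting with $\{1,\ldots,p\}^2$, dropping empty sets and adding the mirror images
of the off-diagonal blocks, we obtain a partition of $\{1,\ldots,p\}^2$.

Let $\Bcal_k$ be the collection of blocks that come from size $k$. An off-diagonal
block (\ref{eq:blocks}) survives the intersection only if $jk<p$. Its longer side
therefore has exactly $k$ elements, and $\Bcal_k$ is empty for $k>p$. The submatrix
of a matrix $D$ indexed by $B=I\times J$ is denoted by $D_B$.

\subsection{Thresholding the blocks}

For $B=I\times J\in\Bcal_k$, put
\[
v_B=\sqrt{\|\Sigma_{I\times I}\|\|\Sigma_{J\times J}\|},\qquad
\bar v_B=\sqrt{\|\bar\Sigma_{I\times I}\|\|\bar\Sigma_{J\times J}\|},\qquad
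\lambda_B=\lambda_0\bar v_B\sqrt{\frac{k+\log p}{n}}.
\]
Note that $M_0^{-1}\le v_B\le M_0$. The estimator $\hat\Sigma$ is given by three rules:
\begin{itemize}
\item[(a)] on a diagonal block, $\hat\Sigma_B=\bar\Sigma_B$;
\item[(b)] on an off-diagonal block with $k>n/\log n$, $\hat\Sigma_B=0$;
\item[(c)] on any other block, $\hat\Sigma_B=\bar\Sigma_B$ if
$\|\bar\Sigma_B\|>\lambda_B$, and $\hat\Sigma_B=0$ otherwise.
\end{itemize}

\section{Adaptivity}\label{sec:adapt}

The case $\nu=2$ of the following result is the main theorem of \citet{cy12}.

\begin{theorem}\label{th:main}
Let $k_0\le n/\log n$. For all $\alpha>0$ and $\nu>0$,
\[
\sup_{\Sigma\in\Ccal_\alpha(M_0,M)}\bE\|\hat\Sigma-\Sigma\|^\nu\le C_\nu
\Bigl(\min\Bigl\{n^{-2\alpha/(2\alpha+1)}+\frac{\log p}{n},\ \frac pn\Bigr\}\Bigr)^{\nu/2},
\]
where $C_\nu$ depends only on $\nu,\alpha,M_0,M,\kappa$ and $\lambda_0$.
\end{theorem}

The condition $k_0\le n/\log n$ says that rule (b) does not delete every off-diagonal
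block. It is not written in the original statement, but it cannot be omitted, as the
next result shows.

\begin{proposition}\label{pr:range}
Let $k_0>n/\log n$. Then
\[
\sup_{\Sigma\in\Ccal_\alpha(M_0,M)}\bE\|\hat\Sigma-\Sigma\|^2\le
C\Bigl(1+\frac{\log p}{n}\Bigr)^2.
\]
The reverse inequality holds with $c$ in place of $C$, apart from the trivial cases
$M_0=1$ (a single matrix) and $k_0=p$ (a single block).
\end{proposition}

Since $(\log p)/n\le R\le n^{-2\alpha/(2\alpha+1)}+(\log p)/n$, the maximal risk in this
remaining range is $O(R)$ when $\log p\asymp n$, and is not $O(R)$ when $(\log p)/n$
tends to zero or infinity. Theorem~\ref{th:main} and Proposition~\ref{pr:range}
therefore establish the original statement in every regime of $(n,p)$ where it is true.

The companion result of Cai and Yuan on $\Omega=\Sigma^{-1}$ follows from the same
argument. Let $\hat\Omega$ be obtained from $\hat\Sigma$ by replacing each eigenvalue
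$d$ with $1/\max\{d,1/n\}$. This is their estimator, with the convention that
nonpositive eigenvalues are also truncated.

\begin{theorem}\label{th:inv}
If $k_0\le n/\log n$, then
$\sup_{\Sigma\in\Ccal_\alpha}\bE\|\hat\Omega-\Omega\|^2\le CR$ for all $\alpha>0$.
\end{theorem}

\subsection{Main strategy}

Fix $\Sigma\in\Ccal_\alpha$. To first order, the noise in a block of size $k$ is at most
$2v_B(\sqrt{2k}+Z\sqrt{k_0})/\sqrt n$, and the threshold is at least
$\lambda_0v_B\sqrt{k/n}$. Whatever the value of $Z$, the threshold exceeds the noise once
$k$ is a large multiple of $Z^2k_0$. If $k$ is also a large multiple of
$n^{1/(2\alpha+1)}$, the signal $\Sigma_B$ is negligible and the block is set to zero.
An unfavorable sample thus only moves the cutoff outward, at a cost that is polynomial
in $Z$. The errors on the two sides of the cutoff form two geometric series. The cutoff
is a device of the proof and plays no part in the estimator.

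\subsection{Concentration inequality}

All the randomness in the problem is handled by one lemma.

\begin{lemma}\label{le:conc}
There is a random variable $Z\ge1$ with
\begin{equation}\label{eq:tail}
\bP(Z>z)\le2e^{-k_0z^2/4}\qquad\text{for }z\ge\sqrt{8\kappa},
\end{equation}
such that for every sample, every $k$ and every $B\in\Bcal_k$,
\begin{equation}\label{eq:conc}
\|\bar\Sigma_B-\Sigma_B\|\le\varepsilon_kv_B
\qquad\text{and}\qquad
|\bar v_B-v_B|\le\varepsilon_kv_B,
\end{equation}
where $\varepsilon_k=2\delta_k+\delta_k^2$ and
$\delta_k=(\sqrt{2k}+Z\sqrt{k_0})/\sqrt{n-1}$.
\end{lemma}

\subsection{Norm bounds for the blocks}

We use two properties of the partition, both of which can be read off
(\ref{eq:blocks}). A maximum over an empty collection is taken to be zero.

\begin{lemma}\label{le:blocks}
\textup{(i)} Every $p\times p$ matrix $D$ satisfies
$\|D\|\le6\sum_{k\le p}\max_{B\in\Bcal_k}\|D_B\|$.

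\textup{(ii)} If $k>k_0$ and $B\in\Bcal_k$, then $\|\Sigma_B\|\le M(k/2)^{-\alpha}$.
\end{lemma}

\section{Discussion}\label{sec:diss}

The proof uses only two features of rule (c): it moves $\bar\Sigma_B$ by at most
$\lambda_B$ in spectral norm, and it returns zero when $\|\bar\Sigma_B\|\le\lambda_B$.
It therefore covers the other block rules mentioned by Cai and Yuan, such as soft
thresholding, $\hat\Sigma_B=(1-\lambda_B/\|\bar\Sigma_B\|)_+\bar\Sigma_B$.

By Proposition~\ref{pr:range}, the estimator is not uniformly consistent when, for
instance, $\log p\asymp n/\sqrt{\log n}$, although $R\to0$. This is easily repaired.
Replace $n/\log n$ by $\max\{k_0,n/\log n\}$ in rule (b) and in the cutoff
(\ref{eq:h}) below. The proof of Theorem~\ref{th:main} then works whenever
$\log p\le n$: a large block not deleted by (b) still has $k\le n/\log n$, and a small
block still has $k\le Cn$.

The constant in Theorem~\ref{th:main} has to depend on $\alpha$, again because of rule
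(b). To see this, let $M_0>1$, let $n$ be large, and take $\alpha=1/\log n$ and
$p=\lceil7n/\log n\rceil$. Let $\Sigma$ differ from the identity only in
$\sigma_{1p}=\sigma_{p1}=\min\{M/e,1-1/M_0\}$. Then $\Sigma\in\Ccal_\alpha$. By
(\ref{eq:blocks}), the entry $(1,p)$ lies in a block with $k>p/6>n/\log n$ and is
estimated by zero, while $R\le p/n\to0$.

\section{Proofs}\label{sec:proof}

We prove the two lemmas, then Theorem~\ref{th:main}, and finally the two complementary
results.

\subsection{Proof of Lemma \ref{le:conc}}\label{sec:pf1}

Let $G$ be an $m\times q$ matrix of independent standard normal variables, and let
$t>0$. Theorem II.13 of \citet{ds01} states that, with probability at least
$1-2e^{-t^2/2}$,
\begin{equation}\label{eq:ds}
\text{all eigenvalues of }(G^\T G)^{1/2}\text{ lie within }\sqrt q+t\text{ of }\sqrt m.
\end{equation}
(It is stated there for $q\le m$. For $q>m$, the upper bound follows by transposing
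$G$ and the lower bound is vacuous.)

For $B=I\times J\in\Bcal_k$, set $K=I\cup J$ and
\[
W_B=\Sigma_{K\times K}^{-1/2}\,\bar\Sigma_{K\times K}\,\Sigma_{K\times K}^{-1/2}.
\]
Then $(n-1)W_B$ has the Wishart distribution of $G^\T G$, with $m=n-1$ and
$q=|K|\le2k$. Define $Z$ to be the smallest number in $[1,\infty)$ for which
\[
\sqrt{n-1}\,\|W_B^{1/2}-\Id\|\le\sqrt{2k}+Z\sqrt{k_0}
\qquad\text{for all $k$ and all }B\in\Bcal_k.
\]
There are at most $p^2\le e^{2\kappa k_0}$ blocks. By (\ref{eq:ds}) and the union bound,
$\bP(Z>z)\le2\exp(2\kappa k_0-k_0z^2/2)$ for $z\ge1$, which gives (\ref{eq:tail}).

By construction $\|W_B^{1/2}-\Id\|\le\delta_k$, so $\|W_B-\Id\|\le\varepsilon_k$.
Equivalently, for all vectors $u,w$ supported on $K$,
\[
|u^\T(\bar\Sigma-\Sigma)w|\le\varepsilon_k\sqrt{u^\T\Sigma u}\,\sqrt{w^\T\Sigma w}.
\]
Taking $u$ supported on $I$ and $w$ on $J$ gives the first bound in (\ref{eq:conc}).
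Taking both on $I$ shows that $\|\bar\Sigma_{I\times I}\|/\|\Sigma_{I\times I}\|$ lies in
$[1-\varepsilon_k,1+\varepsilon_k]$. The same is true for $J$, and hence for
$\bar v_B/v_B$, the geometric mean of the two ratios. \qed

\subsection{Proof of Lemma \ref{le:blocks}}

For fixed $k$ and $r$, the blocks (\ref{eq:blocks}) have pairwise disjoint row sets and
pairwise disjoint column sets. The norm of a matrix supported on such a family is the
largest of the norms of its blocks. Counting mirror images, $\Bcal_k$ splits into at
most six such families, and (i) follows from the triangle inequality.

If $k\ge2k_0$, then every $(i,i')\in B$ has $|i-i'|>2k-3k_0\ge k/2$. By (\ref{eq:class}),
all absolute row and column sums of $\Sigma_B$ are at most $M(k/2)^{-\alpha}$, and
therefore so is its spectral norm. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{sec:pfmain}

By (\ref{eq:tail}) and $k_0\ge1$, each moment of $Z$ is bounded in terms of its order and
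$\kappa$. It is therefore enough to prove (\ref{eq:path}). Fix a sample and define
\begin{equation}\label{eq:h}
h=\min\bigl\{AZ^2\bigl(k_0+n^{1/(2\alpha+1)}\bigr),\ n/\log n\bigr\},
\end{equation}
where the constant $A\ge3$ will be chosen below. Then $h\ge k_0$ and
$h\ge cn^{1/(2\alpha+1)}$, and the latter implies
\begin{equation}\label{eq:bias}
h^{-\alpha}\le C\sqrt{h/n}.
\end{equation}
Let $B\in\Bcal_k$ and write $s=\sqrt{k/n}$.

\subsubsection{Large blocks}

We claim that $\hat\Sigma_B=0$ whenever $k>h$. Such a block is off the diagonal, since
$k>k_0$. By rule (b), we need only consider
\[
AZ^2\bigl(k_0+n^{1/(2\alpha+1)}\bigr)<k\le n/\log n.
\]
These inequalities give
\[
n>A,\qquad s\le\frac1{\sqrt{\log A}},\qquad Z\sqrt{k_0}\le\sqrt{\frac kA},\qquad
(k/2)^{-\alpha}\le2^\alpha A^{-\alpha-1/2}s\le\frac{s}{\sqrt A}.
\]
Consequently $\delta_k\le as$ and $\varepsilon_k\le bs$, where
\[
a=\frac{\sqrt2+A^{-1/2}}{\sqrt{1-1/A}},\qquad b=2a+\frac{a^2}{\sqrt{\log A}}.
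\]
From (\ref{eq:conc}), Lemma~\ref{le:blocks}(ii) and $v_B\ge M_0^{-1}$, we get
\[
\frac{\|\bar\Sigma_B\|}{v_Bs}\le b+\frac{MM_0}{\sqrt A}
\qquad\text{and}\qquad
\frac{\lambda_B}{v_Bs}\ge\lambda_0\Bigl(1-\frac{b}{\sqrt{\log A}}\Bigr).
\]
As $A\to\infty$, the two right-hand sides tend to $2\sqrt2$ and $\lambda_0$. Since
$\lambda_0>2\sqrt2$, we can fix $A$, depending only on $\lambda_0$ and $MM_0$, so that
$\|\bar\Sigma_B\|\le\lambda_B$. This proves the claim, and Lemma~\ref{le:blocks}(ii)
yields
\begin{equation}\label{eq:large}
\|\hat\Sigma_B-\Sigma_B\|=\|\Sigma_B\|\le Ck^{-\alpha}\qquad(k>h).
\end{equation}

\subsubsection{Small blocks}

If $k\le h$, then $s^2\le1/\log2$ and $\delta_k\le4Zs$. Thus $\varepsilon_k\le CZ^2s$ and
$\bar v_B\le M_0(1+\varepsilon_k)\le CZ^2$. Since $\log p\le\kappa k$, also
$\lambda_B\le CZ^2s$. The block falls under rule (a) or (c), so
$\|\hat\Sigma_B-\bar\Sigma_B\|\le\lambda_B$, and
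\begin{equation}\label{eq:small}
\|\hat\Sigma_B-\Sigma_B\|\le\lambda_B+M_0\varepsilon_k\le CZ^2\sqrt{k/n}\qquad(k\le h).
\end{equation}

\subsubsection{Summing over the block sizes}

Insert (\ref{eq:large}) and (\ref{eq:small}) into Lemma~\ref{le:blocks}(i):
\[
\|\hat\Sigma-\Sigma\|\le CZ^2\sum_{k\le\min\{h,p\}}\sqrt{\frac kn}
+C\sum_{h<k\le p}k^{-\alpha}\le CZ^2\sqrt{\frac{\min\{h,p\}}{n}}.
\]
Here both sums are geometric. The second is empty unless $h<p$, and is then bounded by
means of (\ref{eq:bias}). Finally, $\min\{h,p\}/n\le CZ^2R$ by (\ref{eq:h}) and
$k_0\le\kappa\log p$. This proves (\ref{eq:path}). \qed

\subsection{Proof of Proposition \ref{pr:range}}

Only the diagonal blocks are retained. By (\ref{eq:conc}),
\[
\|\hat\Sigma-\Sigma\|\le\|\hat\Sigma\|+M_0\le M_0(2+\varepsilon_{k_0})\le CZ^2(1+k_0/n),
\]
which gives the upper bound.

For the lower bound, let $\Sigma$ differ from the identity only in
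$\sigma_{k_0,k_0+1}=\sigma_{k_0+1,k_0}=\rho$, where $\rho=\min\{M,1-1/M_0\}>0$. Then
$\Sigma\in\Ccal_\alpha$. These two entries are estimated by zero, so
$\|\hat\Sigma-\Sigma\|\ge\rho$. Moreover, the first diagonal block of $\hat\Sigma$ is
positive semidefinite, has rank less than $n$, and has expected trace $k_0$. Its expected
norm is therefore at least $k_0/n$, while the same block of $\Sigma$ is the identity. Hence
\[
\bigl(\bE\|\hat\Sigma-\Sigma\|^2\bigr)^{1/2}\ge\max\{\rho,\ k_0/n-1\}\ge c(1+k_0/n),
\]
and the claim follows from $k_0\ge\kappa^{-1}\log p$. \qed

\subsection{Proof of Theorem \ref{th:inv}}

Since $\|\hat\Omega-\Omega\|\le n+M_0$ and $R\ge1/n$, we may assume that $n$ exceeds any
given constant, in particular $2M_0$. If $\|\hat\Sigma-\Sigma\|\le1/(2M_0)$, then all
eigenvalues of $\hat\Sigma$ are at least $1/(2M_0)$, so $\hat\Omega=\hat\Sigma^{-1}$ and
\[
\|\hat\Omega-\Omega\|=\|\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}\|
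\le2M_0^2\|\hat\Sigma-\Sigma\|.
\]
Otherwise (\ref{eq:path}) forces $Z^2>cR^{-1/3}$. Put $\gamma=2\alpha/(2\alpha+1)$. We have
$R\le n^{-\gamma}+\kappa/\log n$, so (\ref{eq:tail}) applies for large $n$. We also have
$R\le Ck_0n^{-\gamma}$, so the probability of this case is at most
$2\exp(-ck_0R^{-1/3})\le2\exp(-cn^{\gamma/3})$. By Theorem~\ref{th:main},
\[
\bE\|\hat\Omega-\Omega\|^2\le CR+2(n+M_0)^2\exp(-cn^{\gamma/3}),
\]
and the last term is at most $C/n\le CR$. \qed

\end{document}
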